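# AN INTEGRAL TEST FOR THE OVERSHOOT OF COMBINED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman[1999] bounded the probability that the weight of wrong votes at a test point exceeds its training maximum, top(**c**), by Δ. The best order of such a bound is now known for each single Δ. We determine what can happen at all Δ together. Let ω(u) be the overshoot reached on a fraction u of the test distribution. For N training instances and predictors of VC-dimension d, at any fixed confidence level, every combination satisfies

$$\int_0^1\frac{\omega(u)^2}{\log(e/u)}\,du=O(d/N).$$

Conversely, fix a rational game value t in (0,1), and let d be at least a large multiple of log N. Then any nonincreasing ω ≤ 1−t whose integral is below a small multiple of d/N is reached, for all u ≤ 1/8, by an optimal strategy of some prediction game. The inequality contains the optimal single-Δ bound and shows that one combination can attain that bound at only boundedly many scales. It also lowers the bound on the mean squared overshoot from order (d/N)log²(N/d) to the optimal (d/N)log(N/d).

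## 1. Introduction

Take predictors $h_1,\dots,h_M$ and a training set $T$ of $N$ independent instances $\mathbf z=(y,\mathbf x)$ from a distribution $P$. Put $l_m(\mathbf z)=I(y\ne h_m(\mathbf x))$. For non-negative weights $\mathbf c$ with sum one, write

$$er(\mathbf z,\mathbf c)=\sum_m c_ml_m(\mathbf z),\qquad top(\mathbf c)=\max_{\mathbf z\in T}er(\mathbf z,\mathbf c).$$

With two classes the margin is $1-2er$. The least value $\phi^*$ of $top(\mathbf c)$ is the value of Breiman's prediction game, and a minimizing $\mathbf c$ is an optimal strategy.

Let $\mathbf Z$ be a fresh instance. Theorem 6.1 of Breiman[1999] says that, at a fixed confidence level,

$$P\big(er(\mathbf Z,\mathbf c)\ge top(\mathbf c)+\Delta\big)=O\!\left(\frac{\log M\,\log N}{N\Delta^2}\right)\tag{1.1}$$

for all $\mathbf c$ and all $\Delta\ge\sqrt{8/M}$. It is usually quoted at $\Delta=1/2-top(\mathbf c)$, where it bounds the generalization error. But Δ is free, so the theorem constrains an entire distribution. We ask: *how large can the distribution of $er(\mathbf Z,\mathbf c)-top(\mathbf c)$ be, taken as a whole?*

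### 1.1 Background

Margin bounds began with Schapire et al.[1998]. Gao and Zhou[2013] interpolated between their bound and (1.1). Grønlund et al.[2019, 2020] gave lower bounds, which Larsen and Schalburg[2025] matched in terms of $\log M$.

Replacing $\log M$ by the VC-dimension $d$ without loss took longer. Høgsgaard and Larsen[2025] came within iterated logarithms. Høgsgaard[2026] then obtained the optimal minimum-margin bound, of order

$$\frac{d}{N\Delta^2}\log\frac{N\Delta^2}{d}.\tag{1.2}$$

Each of these results treats one gap Δ at a time. They leave open whether one combination can attain (1.2) at every Δ. The answer matters for criteria that average a function of $er$, such as those minimized by Breiman's Type II algorithms.

For the mean squared overshoot, the smooth-loss bound of Srebro, Sridharan and Tewari[2010] gives order $(d/N)\log^3N$. Integrating (1.2) gives $(d/N)\log^2(N/d)$. Zhou et al.[2021] remove such logarithms for linear regression with Gaussian data. We assume nothing about $P$.

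### 1.2 Outline of Results

Section 2 defines the overshoot profile. Section 3 states the integral inequality, in a form that also allows $top(\mathbf c)$ to be replaced by training quantiles. It then derives (1.2) and a bound for smooth criteria with a single logarithm. As far as we know, the inequality is new even with $\log M$ in place of $d$.

Section 4 describes the identification game behind the proof. Section 5 gives examples showing that, for $d$ at least a multiple of $\log N$, the inequality for $top(\mathbf c)$ is best possible up to a constant, whatever the shape of the profile. It also shows that the shattering estimate behind (1.2) cannot yield the inequality. Section 6 lists what remains open. The longer proofs are in the Appendices.

## 2. The Overshoot Profile

Throughout, the error sets $\{\mathbf z:l_m(\mathbf z)=1\}$ have VC-dimension at most $d$, an integer with $1\le d\le N$. With two classes this is the VC-dimension of the predictors. The number of classes and the value of $M$ are arbitrary. Only the vector $(l_m(\mathbf z))$ matters, so we may take the instance space to be finite. We write $P_T$ and $E_T$ for averages over $T$, and all logarithms are natural.

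**Definition 2.1** *For $0<u\le1$ and $0\le v\le1$, let*

$$\lambda(u,\mathbf c)=\max\{s\in[0,1]:P(er(\mathbf Z,\mathbf c)\ge s)\ge u\},$$

$$top_v(\mathbf c)=\min\{s\in[0,1]:P_T(er(\mathbf z,\mathbf c)>s)\le v\}.$$

*For $0\le\gamma\le1$, the overshoot profile is*

$$\omega_\gamma(u,\mathbf c)=\big(\lambda(u,\mathbf c)-top_{(1-\gamma)u}(\mathbf c)\big)^+ .$$

If $u$ is uniform on $(0,1)$, then $\lambda(u,\mathbf c)$ has the test distribution of $er$ and $top_u(\mathbf c)$ has the training distribution. Since $top_0=top$, the profile $\omega_1$ is the upper quantile function of $(er(\mathbf Z,\mathbf c)-top(\mathbf c))^+$. Decreasing γ increases the profile, since test quantiles are then compared with nearer training quantiles.

## 3. A Bound on the Whole Profile

**Theorem 3.1** *For each $0<\gamma\le1$ there is a constant $C$, depending only on γ, with the following property. Let $0<\delta<1$ and $u_\delta=\min\{1,C\log(2/\delta)/N\}$. With probability at least $1-\delta$ over $T$, every $\mathbf c$ satisfies*

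$$\int_{u_\delta}^1\frac{\omega_\gamma(u,\mathbf c)^2}{\log(e/u)}\,du\le\frac{Cd}{N}.\tag{3.1}$$

Proof. See Section 4 and Appendices A and B.

*Comments.* i) The omitted range $(0,u_\delta)$ contributes at most $u_\delta$ to the integral.

ii) Since $M$ does not appear, an increasing union extends the theorem to finite combinations from a countable class.

iii) The theorem fails at $\gamma=0$. Take one predictor with error rate 1/2. With probability bounded away from zero, $\omega_0=1$ on an interval next to $1/2$ of length $N^{-1/2}$.

Define

$$\Psi(s)=\int_0^s\frac{du}{\log(e/u)}\ \ge\ \frac{s}{2\log(2e/s)}.$$

**Corollary 3.2** *For each $0<\gamma\le1$ there is a constant $C$ such that, with probability at least $1-\delta$, the following hold for every $\mathbf c$.*

*i) For all $t\ge0$ and $\Delta>0$,*

$$P(er\ge t+\Delta)\le(1+\gamma)P_T(er>t)+C\left[\frac{d\log(e+N\Delta^2/d)}{N\Delta^2}+\frac{\log(2/\delta)}N\right].$$

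*ii) With $\varepsilon(\Delta)=P(er\ge top(\mathbf c)+\Delta)$,*

$$\sum_{\Delta=1,\frac12,\frac14,\dots}\Delta^2\,\Psi(\varepsilon(\Delta))\le C\,\frac{d+\log(2/\delta)}N.$$

*iii) For every nondecreasing $f\ge0$ on $[0,1]$ such that $\sqrt f$ has Lipschitz constant $K$,*

$$Ef(er)\le(1+\gamma)E_Tf(er)+CK^2\,\frac{d\log(eN/d)+\log(2/\delta)}N.$$

Proof. Apply Theorem 3.1 with $\gamma/4$, and write $\omega=\omega_{\gamma/4}$.

i) We have $\omega\ge\Delta$ on the interval from $\max\{u_\delta,(1+\gamma)P_T(er>t)\}$ up to $P(er\ge t+\Delta)$. Suppose this interval has length $s>0$. The weight in (3.1) is increasing, so $\Delta^2\Psi(s)\le Cd/N$. Either $s\le d/(N\Delta^2)$, or $\log(2e/s)\le3\log(e+N\Delta^2/d)$. Both cases give the claim.

ii) We have $\omega(u)\ge\Delta$ for $u\le\varepsilon(\Delta)$. The sum of $\Delta^2$ over dyadic $\Delta\le\omega(u)$ is at most $\frac43\omega(u)^2$. Divide by $\log(e/u)$ and integrate over $(0,1)$.

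iii) Splitting at $\max\{u_\delta,d/N\}$ gives

$$\int_0^1\omega^2\,du\le u_\delta+\frac dN+\frac{Cd}N\log(eN/d).$$

The assumptions on $f$ give

$$f(\lambda(u,\mathbf c))\le(1+\gamma/4)f\big(top_{(1-\gamma/4)u}(\mathbf c)\big)+(1+4/\gamma)K^2\omega(u)^2 .$$

Integrate, and use $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$. ∎

Part i) at $t=top(\mathbf c)$ is (1.2). That bound amounts to saying that each term in ii) is $O(d/N)$. Part ii) says the same of their sum.

To see the effect, fix δ and $0<\kappa<1$. Suppose $N\Delta^2/d\ge e$ and $\varepsilon(\Delta)$ is at least κ times (1.2). Then the term for Δ in ii) is at least $\kappa d/(2N\log(2e^2/\kappa))$. So this happens for only a bounded number of dyadic Δ, although the number available grows like $\log(N/d)$.

Part iii) covers the criterion $f(s)=s^5$ that Breiman associates with arc-x4. It also allows $f$ to depend on the data. Taking $f(s)=((s-top(\mathbf c))^+)^2$ gives, with an absolute constant,

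$$E\big[\big((er(\mathbf Z,\mathbf c)-top(\mathbf c))^+\big)^2\big]\le C\,\frac{d\log(eN/d)+\log(2/\delta)}N.\tag{3.2}$$

For a single predictor with no training errors, (3.2) is the classical bound of Blumer et al.[1989]. Thus the same bound holds for every combination.

## 4. The Identification Game

Fix γ and δ. Put $L=\log(2eN/d)$ and $\Delta_j=4^{-j}$, and let $B$ be a large constant.

A *pool* consists of $N$ pairs of instances, regarded as $2N$ distinct positions. A *split* chooses one training instance from each pair. The other instance of the pair is a *ghost*.

**Definition 4.1** *A schedule is a finite set of levels $j\ge1$, together with powers of two $s_j$ that increase strictly with $j$ and satisfy*

$$B\max\{8^jdL,\ \log(2/\delta)\}\le s_j\le N.\tag{4.1}$$

*Its cost is $\sum_j\Delta_j^2s_j/L_j$, where $L_j=\log(eN/s_j)$.*

*A split realizes the schedule if there is one $\mathbf c$, and for each level a multiple $t_j\in[0,1)$ of $\Delta_j$ and a set $G_j$ of ghosts, such that*

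$$er(\cdot,\mathbf c)\ge t_j+\Delta_j\ \text{ on }G_j,\qquad \frac{s_j}2\le|G_j|\le2s_j,\qquad |G_j|-|V_j|\ge\frac{\gamma s_j}2.$$

*Here $V_j$ is the set of training instances with $er(\cdot,\mathbf c)>t_j$.*

**Proposition 4.2** *There are constants $B\ge2/\gamma^2$ and $C_0$, depending only on γ, such that in any pool a schedule of cost above $C_0d$ is realized by at most a fraction $(\delta/2)e^{-2L}$ of the splits.*

Proof. See Appendix B.

Here is the idea. A realizing split is hidden from an observer, and one predictor is drawn using the weights of its $\mathbf c$. At level $j$ the observer receives a small multiple of $s_j/L_j$ hints. A hint is either a point of $G_j$ or one bit about a point guessed to be in $G_j$.

These hints reveal too little about the split for $G_j$ to become predictable. Each therefore carries information of order $\Delta_j^2$ about the hidden predictor. All levels concern the same predictor, so these amounts add, and their sum is at most $\log M$. To replace $\log M$ by $d$, we approximate the predictor on finer and finer samples from the sets $G_j$, disclosing each sample only when its cost is negligible.

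Several ingredients are borrowed. Ghost samples are due to Vapnik and Chervonenkis[1971], and Steinke and Zakynthinou[2020] measure information about the split. Asadi, Abbe and Verdú[2018] combine chaining with mutual information. Guessing from the posterior to turn a gap into information resembles Russo and Van Roy[2016]. Hanneke and Kontorovich[2026] use a related process of revealing bits for support vector machines.

## 5. Examples Attaining the Bound

**Theorem 5.1** *For each rational $t\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge2$ and $C\log N\le d\le N$. Let $\omega:(0,1/8]\to[0,1-t]$ be nonincreasing, with*

$$\int_0^{1/8}\frac{\omega(u)^2}{\log(e/u)}\,du\le\frac d{CN}.$$

*Then there is a two-class problem with at most $2^d$ predictors, hence of VC-dimension at most $d$, in which with probability at least 0.9 some $\mathbf c$ has*

$$top(\mathbf c)=\phi^*=t\qquad\text{and}\qquad\omega_1(u,\mathbf c)\ge\omega(u)\quad\text{for all }u\le1/8.$$

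Proof. See Appendix C.

In this range, Theorems 3.1 and 5.1 show that the integral decides, up to a constant factor, whether a profile can be reached. The answer is the same whether capacity is measured by $d$ or by $\log M$. It is also unchanged if only optimal strategies are allowed.

In particular, take $\omega=1-t$ up to a small multiple of $(d/N)\log(eN/d)$, and zero afterwards. This shows that the remaining logarithm in (3.2) is needed.

The proof of (1.2) in Høgsgaard[2026] uses $d$ only to show that combinations shatter $O(d/\Delta^2)$ points with gap Δ. Here a set is *shattered with gap* Δ if there are thresholds $r_{\mathbf z}$ such that, for every subset, some function is at least $r_{\mathbf z}+\Delta$ on the subset and at most $r_{\mathbf z}$ on the rest. That property does not imply Theorem 3.1.

**Proposition 5.2** *If $N/d$ is large enough, there are a distribution and a class of $[0,1]$-valued functions with two properties. For every Δ, the class shatters at most $d/\Delta^2$ points with gap Δ. With probability at least 0.9, it contains a function that vanishes on $T$ and whose upper quantile function ω satisfies*

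$$\int_{\sqrt{d/N}}^1\frac{\omega(u)^2}{\log(e/u)}\,du\ge\frac d{CN}\log\frac Nd,$$

*where $C$ is absolute.*

Proof. See Appendix C.

## 6. Remarks

The results leave three gaps. First, Theorem 5.1 needs $d\ge C\log N$. For fixed $d$, the entropy bounds of Koltchinskii and Panchenko[2002] give further information at very small Δ, and we have not found the exact answer there.

Second, we have not optimized the dependence on γ. Corollary 3.2 i) therefore does not give the sharp square-root term that Larsen and Schalburg[2025] prove in terms of $\log M$.

Third, the combination in Theorem 5.1 is an optimal strategy, but we do not claim that arc-gv selects it. In the range of that theorem, a better guarantee for arc-gv would have to use more than the sample size, the capacity, and the optimal value of $top(\mathbf c)$.

## Appendix A. Reduction to Schedules

We deduce Theorem 3.1 from Proposition 4.2, taking $C\ge2B$ large. Put $\psi(a)=a/\log(e/a)$ on $(0,1]$. Then $\Psi\le\psi$, and $\psi(b)\le4\psi(a)$ whenever $b\le2a$.

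**Choosing levels.** For each $T$ on which (3.1) fails, fix a violating $\mathbf c$. For $j\ge1$ let

$$A_j=\{u\in[u_\delta,1]:\omega_\gamma(u,\mathbf c)\ge2\Delta_j\}.$$

For each nonempty $A_j$, pick $a_j\in A_j$ with $a_j\ge\frac12\sup A_j$. On $[u_\delta,1]$ we have $\omega_\gamma^2\le64\sum_j\Delta_j^2I(u\in A_j)$. Hence

$$Cd<256\sum_j\Delta_j^2N\psi(a_j).\tag{A.1}$$

First discard each level at which $y=Na_j/d$ is below $2B8^jL$. Note that $\log(e/a_j)=L-\log(2y)$.

- If this is at least $L/2$, then $N\psi(a_j)\le4B8^jd$.
- Otherwise $e^{L/2}<4B8^jL\le16B8^je^{L/4}$. So $L<4\log(16B8^j)$, and $N\psi(a_j)\le yd\le8B8^jd\log(16B8^j)$.

Since $\Delta_j^2=16^{-j}$, the discarded terms sum to at most $d$ times a constant depending on $B$.

At the remaining levels, let $s_j$ be the power of two with $s_j\le Na_j<2s_j$. Keep $j$ only if $s_j$ exceeds $s_i$ for all remaining $i<j$. A level $j$ dropped at this stage has $\psi(a_j)\le4\psi(a_i)$ for some kept $i<j$. So these dropped terms total at most $4/15$ of the kept terms.

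The kept levels satisfy (4.1) and form a schedule. Also $N\psi(a_j)\le4s_j/L_j$. By (A.1), the cost exceeds $C_0d$ when $C$ is large enough.

**Adding ghosts.** Draw an independent sample of $N$ ghosts. The number with $er\ge\lambda(a_j,\mathbf c)$ stochastically dominates a binomial $(N,a_j)$ variable. By Chebyshev's inequality, it falls below $(1-\gamma/2)Na_j$ with probability at most $4/(\gamma^2B8^j)$. These probabilities sum to less than $1/2$.

When no count falls short, let $G_j$ consist of $\lceil(1-\gamma/2)Na_j\rceil$ such ghosts. Let $t_j$ be $top_{(1-\gamma)a_j}(\mathbf c)$ rounded up to a multiple of $\Delta_j$. Then $t_j+\Delta_j\le\lambda(a_j,\mathbf c)$ and $|V_j|\le(1-\gamma)Na_j$, so the schedule is realized.

Thus, if (3.1) fails with probability above δ, some schedule of cost above $C_0d$ is realized with probability above $\delta/2$.

**Counting.** A schedule is determined by a set of positive integers at most $\log_8(N/d)$ and a set of powers of two in $[d,N]$. There are at most $2(N/d)^{4/3}\le e^{2L}$ choices. Swapping the $n$th training instance with the $n$th ghost, for any set of indices $n$, preserves their joint distribution. So Proposition 4.2 bounds the same probability by $\delta/2$, a contradiction. ∎

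## Appendix B. Analysis of the Identification Game

Set $\theta=\gamma/80$ and $\eta=\theta\gamma/144$. An integer $k_0\ge1$, depending only on γ, is chosen in Step 5. Take $B=(4+8^{k_0})/\eta$, which exceeds $2/\gamma^2$.

Suppose more than a fraction $(\delta/2)e^{-2L}$ of the splits realize a nonempty schedule. Define

$$n_j=\lceil\eta s_j/L_j\rceil\le2\eta s_j/L_j,\qquad\Gamma_j=n_j\Delta_j^2,\qquad\Gamma=\sum_j\Gamma_j.$$

The bound on $n_j$ holds because $L_j\le L$ and $\eta B\ge1$. The cost is at most $\Gamma/\eta$, so it suffices to prove $\Gamma=O(d)$, with a constant depending only on γ.

**The game.** Let σ be uniform on the realizing splits. Fix $\mathbf c$, $t_j$ and $G_j$ as functions of σ. Let $q_j$ be uniform on $G_j$, and put

$$\mu=\sum_j(\Gamma_j/\Gamma)\,q_j.$$

Given σ, draw a predictor index $m$ from $\mathbf c$. Independently of $m$, draw independent points $X_1,X_2,\dots$ from μ.

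The levels are played in increasing order. Level $j$ opens by revealing $t_j$ and those $X_i$ with $i\le d8^{j+k_0}$ that are not yet known. Then $n_j$ rounds follow.

In a round, let $F$ denote everything revealed earlier. Draw a fresh $Y$ from $q_j$, and let $\nu(z)=\Pr(Y=z\mid F)$. Toss a fair coin in public.

- On heads, reveal $Y$.
- On tails, draw $Y'$ from ν using fresh randomness. Reveal $Y'$ and whether $er(Y',\mathbf c)\le t_j$.

Given σ, the index $m$ is independent of this whole process. Below, $H$ denotes entropy, and $\Pr$ and $E$ refer to the game.

**Step 1: little is learned about the split.** Initially

$$N\log2-H(\sigma)\le\log(2/\delta)+2L.$$

We bound the further information about σ revealed through level $j$.

- The thresholds reveal at most $\sum_{i\le j}i\log4\le8^j$.
- The entropy of μ is at least $\min_i\log|G_i|\ge\log(d/2)$. So each $X_i$ reveals at most $\log(2N)-\log(d/2)\le L$.
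- A round at level $i$ reveals at most $\log(4N/s_i)\le2L_i$ on heads, and at most $\log2$ on tails. So all the rounds reveal at most $4\eta\sum_{i\le j}s_i\le8\eta s_j$.

By (4.1) and the choice of $B$, at every round of level $j$,

$$N\log2-H(\sigma\mid F)\le9\eta s_j.\tag{B.1}$$

**Step 2: the point $Y$ is often in doubt.** In a round at level $j$, define

$$R=\{z:\Pr(er(z,\mathbf c)\le t_j\mid F)<\theta\}.$$

We claim that

$$\Pr(Y\notin R)\ge\gamma/8.\tag{B.2}$$

Let $p(z)=\Pr(z\text{ is a training instance}\mid F)$. Put $S=\sum_z(2p(z)-1)^2/(4\theta)$, summed over the pool. Subadditivity of entropy, Pinsker's inequality and (B.1) give

$$ES\le9\eta s_j/\theta=\gamma s_j/16.$$

Since $a\le\theta+a^2/(4\theta)$ for all real $a$,

$$\sum_{z\in R}(1-2p(z))\le\theta|R|+S.$$

For $z\in R$ we have $\Pr(z\in V_j\mid F)\ge p(z)-\theta$. As $|V_j|\le2s_j$,

$$2s_j\ge\sum_{z\in R}(p(z)-\theta)\ge\tfrac12\big((1-3\theta)|R|-S\big).$$

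Thus $|R|\le5s_j+2S$. Every point of $G_j$ is a ghost, so

$$E\big[|G_j\cap R|-|V_j|\ \big|\ F\big]\le\sum_{z\in R}(1-2p(z)+\theta)\le2\theta|R|+S\le10\theta s_j+2S.$$

The right side has expectation at most $\gamma s_j/4$. Since $|G_j|-|V_j|\ge\gamma s_j/2$, we get $E|G_j\setminus R|\ge\gamma s_j/4$. Together with $|G_j|\le2s_j$, this proves (B.2).

**Step 3: approximating the predictor.** For $k\ge1$, put two predictors in the same $k$-cell if their losses agree at $X_1,\dots,X_{d8^k}$. There is a single 0-cell. The partitions are nested. By Sauer's lemma, the logarithm of the number of $k$-cells is at most $d\log(e8^k)\le4dk$.

For any index $a$, let $r_k(a)$ be the least index in its $k$-cell. Define

$$\rho_k(a,z)=l_a(z)-l_{r_k(a)}(z),\qquad g_k=\rho_{k-1}-\rho_k,\qquad\alpha_k=\max_a\sum_z\mu(z)|\rho_k(a,z)|.$$

Then $g_k(a,z)$ depends on $a$ only through its $k$-cell. Also $|g_k|\le1$ and $g_k^2\le|\rho_{k-1}|+|\rho_k|$.

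We use the double-sample bound of Blumer et al.[1989], applied to symmetric differences of error sets. For $s\ge d$ independent draws from μ and $\varepsilon\ge8/s$, the probability that some two predictors have equal losses on all the draws, yet differ on μ-measure above ε, is at most

$$2(2es/d)^{2d}\,2^{-\varepsilon s/2}.$$

Apply this given σ with $s=d8^k$, and integrate over ε. The result is $E\alpha_k=O(k8^{-k})$ for $k\ge1$. So, with an absolute constant $C_1$,

$$E\alpha_k\le C_16^{-k}\qquad(k\ge0).\tag{B.3}$$

Put $v_{jk}=E\sum_zq_j(z)g_k(m,z)^2$. The definition of μ gives

$$\sum_j\Gamma_jv_{jk}\le\Gamma\,E(\alpha_{k-1}+\alpha_k)\le7C_16^{-k}\Gamma.\tag{B.4}$$

**Step 4: information about the predictor.** Number all rounds consecutively, and consider round $i$, at level $j$. Let π be the law of $m$ given $F$. For $z\notin R$ with $\nu(z)>0$, define two further laws:

- $\pi_z^+$ is the law of $m$ given $F$ and $Y=z$.
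- $\pi_z^-$ is the law of $m$ given $F$ and $er(z,\mathbf c)\le t_j$.

Since $m$ is drawn from $\mathbf c$ and $t_j$ is known,

$$\sum_a\big(\pi_z^+(a)-\pi_z^-(a)\big)l_a(z)\ge\Delta_j.\tag{B.5}$$

Also $\pi_z^-\le\pi/\theta$, because $z\notin R$.

For $1\le k\le j+k_0$, the partition into $k$-cells is known from $F$. Let

$$D_k(z)^2=\sum_{k\text{-cells }A}\Big(\sqrt{\pi_z^+(A)}-\sqrt{\pi_z^-(A)}\Big)^2,\qquad b_{ik}=E\sum_{z\notin R}\nu(z)D_k(z)^2.$$

Write $\mathrm{KL}_k$ for relative entropy between the laws induced on $k$-cells. Given $F$, the mutual information between the outcome of the round and the $k$-cell of $m$ is at least

$$\tfrac12E\sum_{z\notin R}\nu(z)\big[\mathrm{KL}_k(\pi_z^+\|\pi)+\theta\,\mathrm{KL}_k(\pi_z^-\|\pi)\big]\ \ge\ \frac\theta4\,b_{ik}.$$

The last step uses $\mathrm{KL}(Q\|Q')\ge\sum(\sqrt Q-\sqrt{Q'})^2$ and the triangle inequality. By the chain rule and the count of cells,

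$$\sum_ib_{ik}\le16dk/\theta,\tag{B.6}$$

where the sum covers all rounds at levels $j\ge k-k_0$.

**Step 5: summing the gaps.** In (B.5) substitute

$$l_a(z)=l_{r_0(a)}(z)+\sum_{k=1}^{j+k_0}g_k(a,z)+\rho_{j+k_0}(a,z).$$

Then multiply by $\nu(z)$, sum over $z\notin R$, and take expectations. The first term does not depend on $a$, so it cancels.

For the middle terms, use the identity

$$Q-Q'=2\sqrt Q\,(\sqrt Q-\sqrt{Q'})-(\sqrt Q-\sqrt{Q'})^2$$

on the $k$-cells. With the Cauchy-Schwarz inequality it gives

$$\Big|\sum_a(\pi_z^+(a)-\pi_z^-(a))g_k(a,z)\Big|\le2D_k(z)\Big(\sum_a\pi_z^+(a)g_k(a,z)^2\Big)^{1/2}+D_k(z)^2.$$

Now $\nu(z)\pi_z^+(a)$ is the joint law of $(Y,m)$ given $F$, and $Eg_k(m,Y)^2=v_{jk}$. So the $k$th term contributes at most $2\sqrt{b_{ik}v_{jk}}+b_{ik}$.

For the remainder, write $\rho=\rho_{j+k_0}$ and use $q_j\le(\Gamma/\Gamma_j)\mu$. Under $\pi_z^+$ the contribution is at most

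$$E|\rho(m,Y)|\le(\Gamma/\Gamma_j)E\alpha_{j+k_0}.$$

Under $\pi_z^-$ it is at most

$$\theta^{-1}E\sum_a\pi(a)|\rho(a,Y)|\le\theta^{-1}(\Gamma/\Gamma_j)E\alpha_{j+k_0}.$$

Here we used that π and ρ are determined by $F$, while $Y$ has law $q_j$ given $F$ and σ. Combining these estimates with (B.2) and (B.3),

$$\frac\gamma8\Delta_j\le\sum_{k=1}^{j+k_0}\big(2\sqrt{b_{ik}v_{jk}}+b_{ik}\big)+\frac{2C_1\Gamma}{\theta\,\Gamma_j}6^{-j-k_0}.$$

Multiply by $\Delta_j$ and sum over all rounds. The index $k$ occurs only at levels with $\Delta_j\le4^{k_0-k}$, and $n_j\Delta_j/\Gamma_j=4^j$. The Cauchy-Schwarz inequality, (B.4) and (B.6) yield

$$\frac\gamma8\Gamma\le2\sqrt{\frac{112C_1d\,\Gamma}\theta}\sum_{k\ge1}\sqrt{k6^{-k}}+\frac{16d}\theta\sum_{k\ge1}k4^{k_0-k}+\frac{4C_1}\theta6^{-k_0}\Gamma.$$

Choose $k_0$ so that the last term is at most $\gamma\Gamma/16$. Both series converge, so $\Gamma\le C'(\sqrt{d\Gamma}+d)$, with $C'$ depending only on γ. Hence $\Gamma=O(d)$. ∎

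## Appendix C. Construction of the Examples

Placing errors on atoms missed by the sample is a standard device, found in Auer and Ortner[2007] and Grønlund et al.[2019]. The latter also use random predictors. We use atoms of many sizes and serve all of them with one set of importance weights.

**The distribution.** In both results the hypotheses allow us to assume that $N$ is large. Write $t=p/q$ with positive integers $p,q$. Let $J$ be the largest integer with $J4^J\le N/100$.

For $1\le j\le J$, block $j$ has mass $2^{-j}$, divided equally among

$$U_j=\lceil4N2^{-j}/j\rceil\le8N2^{-j}/j$$

atoms. There are at most $8N$ atoms in all. The remaining mass $2^{-J}\ge10/\sqrt N$ is divided equally among $q$ further points, the *anchors*. All instances have the same label, and a predictor gives the other label on its error set.

An atom in block $j$ has mass at most $j/(4N)$. It is missed by $T$ with probability at least $e^{-j/2}\ge2^{-j}$. These events are pairwise negatively correlated, so the variance of the number missed is at most its mean. By Chebyshev's inequality, at least

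$$k_j=\lceil U_j2^{-j-1}\rceil\le8N4^{-j}/j$$

atoms of block $j$ are missed, except with probability $j4^j/N$. These probabilities sum to at most $1/75$. For large $N$, all anchors occur in $T$ with probability at least 0.99.

When these events hold, mark $k_j$ missed atoms in each block $j$. They have mass at least $u_j=4^{-j}/2$. Note that $u_1=1/8$, that $k_J\le6400$, and that $\log(e/u)\le6j$ for $u\ge u_{j+2}$.

**Proof of Theorem 5.1.** Put $x_j=\omega(u_{j+1})$ for $j<J$, and $x_J=1-t$. Let $W$ be the integral in the theorem. For $j<J$, its part over $(u_{j+2},u_{j+1}]$ is at least $x_j^24^{-j}/(64j)$. Therefore

$$\sum_jk_jx_j^2\le512NW+6400.$$

Let $\zeta=N^{-1/2}$, which is below $t$ for large $N$. Give a marked atom $z$ of block $j$ the target $a_z=\min\{1,t+x_j+\zeta\}$. Give every other atom the target $a_z=t-\zeta$. Then

$$A:=\sum_z\frac{(a_z-t)^2}{t(1-t)}\le\frac{1024NW+12816}{t(1-t)}.$$

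Independently of $T$, draw $M'=\lfloor2^d/q\rfloor$ error patterns $g$ on the atoms, with independent Bernoulli$(t)$ entries. Extend each pattern to $q$ predictors by letting it err on $p$ cyclically consecutive anchors, in each of the $q$ rotations.

Give pattern $g$ a weight proportional to

$$\Lambda(g)=\prod_z\Big(\frac{a_z}t\Big)^{g(z)}\Big(\frac{1-a_z}{1-t}\Big)^{1-g(z)},$$

and divide this weight equally among its rotations. This defines $\mathbf c$. Given $T$,

$$E\Lambda=1,\qquad E[\Lambda\,(g(z)-a_z)]=0,\qquad E\Lambda^2=\prod_z\Big(1+\frac{(a_z-t)^2}{t(1-t)}\Big)\le e^A.$$

Apply Chebyshev's inequality to the averages over the $M'$ patterns. Except with probability $36N^2e^A/M'$, the average of Λ is at least $1/2$, and for every atom the average of $\Lambda\,(g(z)-a_z)$ is at most $\zeta/2$ in absolute value. Since $NW\le d/C$ and $d\ge C\log N$, this exceptional probability is below 0.01 when $C$ is large.

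It follows that $|er(z,\mathbf c)-a_z|\le\zeta$ on every atom. If $a_z=1$, then $er(z,\mathbf c)=1$ exactly, because patterns with $g(z)=0$ have weight zero. So $er\le t$ on unmarked atoms, and $er\ge t+x_j$ on the marked atoms of block $j$.

On each anchor, $er(z,\mathbf c)=t$. Every combination has average $er$ equal to $t$ over the anchors, so $top(\mathbf c)=\phi^*=t$. For $u\in(u_{j+1},u_j]$ with $j<J$, we get $\omega_1(u,\mathbf c)\ge x_j\ge\omega(u)$. For $u\le u_J$, we get $\omega_1(u,\mathbf c)=1-t$.

The total failure probability, over $T$ and the patterns, is below 0.1. So some fixed choice of patterns fails with probability below 0.1 over $T$. ∎

**Proof of Proposition 5.2.** Use the same distribution with $q=2$. Take all $[0,1]$-valued functions that, for every $\Delta>0$, are at least Δ on at most $d/\Delta^2$ points. On a set shattered with gap Δ the thresholds are non-negative, so some function is at least Δ on the whole set. This proves the first property.

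Let $f$ equal $x_j=\min\{1,\sqrt{j4^jd/(11N)}\}$ on the marked atoms of block $j$, and zero elsewhere. The $x_j$ are nondecreasing, and

$$\sum_{i\ge j}k_i\le11N4^{-j}/j\le d/x_j^2.$$

So $f$ is in the class, and it vanishes on $T$.

The number of $j\ge1$ with $u_{j+1}\ge\sqrt{d/N}$ is of order $\log(N/d)$. When $N/d$ is large, each of them has $j\le J$ and $x_j<1$. For each, the interval $(u_{j+1},u_j]$ contributes at least

$$x_j^2\cdot\frac{(3/8)4^{-j}}{6j}=\frac d{176N}$$

to the integral. Summing over these $j$ proves the second property. ∎
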